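\documentclass[journal,a4paper,twocolumn,oneside]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newcommand{\prob}[1]{\Pr\left[#1\right]}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Short Proof of the Stability Condition for\\Binary Message-Passing Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the stability theorem of Lechner, Pedersen and Kramer for binary message-passing decoding of check-regular low-density parity-check (LDPC) ensembles. The variable node degrees are bounded and at least two, the channel is symmetric with finite L-values, and the decoder uses the true message reliabilities. A variable node follows either the channel or the vote of the check nodes, whichever is more reliable, so its error probability is the mean of a minimum. The slope $(\lambda_2+2\epsilon_{ch}\lambda_3)(d_c-1)$ of density evolution at zero is read off from this formula, for quantized and unquantized channels at once. Finally, an edge exchange is used to prove the sufficiency of the same authors' condition for avoiding cycles of degree two and three variable nodes, for any realizable check-regular degree sequence.
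\end{abstract}

\section{Introduction}
Decoders that pass a single bit along each edge are as old as low-density parity-check (LDPC) codes \cite{Gallager}, and their behavior on long codes is described by density evolution \cite{RU}. Lechner, Pedersen and Kramer \cite{LPK} combined such messages with soft channel values. Their stability theorem \cite[Theorem~2]{LPK} says that the error-free state is stable, in the first-order sense, if and only if
\begin{equation}
\label{equ:stability}
\kappa := (\lambda_2+2\epsilon_{ch}\lambda_3)(d_c-1) < 1.
\end{equation}
Here $\lambda_i$ is the fraction of edges at variable nodes of degree $i$, $d_c$ is the check node degree, and $\epsilon_{ch}$ is the hard decision error probability of the channel. For hard decision channels the condition is due to Ardakani and Kschischang \cite{AK}.

The proof in \cite{LPK} splits a quantized channel into binary symmetric channels (BSCs). It expresses the extrinsic information transfer (EXIT) function of each BSC through two integer thresholds and the binomial cumulative distribution. These functions are differentiated, degree by degree, in the range where a check node message is more reliable than the channel message. An unquantized Gaussian channel has no such range, and extending the result to it involves an interchange of limits that is not discussed there.

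The closest later work is that of Ben Yacoub, Steiner, Matuz and Liva \cite{TMP} on ternary messages; see also \cite{MQMS}. They treat the reliability of the check node messages as infinite, which turns the variable node into a majority vote with the channel deciding ties. This explains the form of \eqref{equ:stability}, but the error made by the substitution is not estimated.

We start instead from a standard fact about combining information: the best decision from two independent BSCs is as good as the better of the two. We claim no novelty for this fact or for viewing a channel through its BSC components \cite{LH}. Applied to the channel value and to the \emph{sum} of the check node messages, it does almost all of the work.

The paper contributes the following:
\begin{itemize}
\item We prove the stability theorem for all symmetric channels with finite L-values, which includes the Gaussian channel and all of its quantizations in \cite{LPK}. The proof is the identity \eqref{equ:min} followed by a count of patterns with at most one error. It needs no thresholds, no binomial distribution functions, and no separate argument for unquantized channels.
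\item We supply a construction for the existence claim in the cycle condition \cite[Theorem~4]{LPK}. This part completes the original argument rather than shortening it.
\end{itemize}

Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:exit} derives the identity. Stability and cycles are the subject of Section~\ref{sec:irregular}. Section~\ref{sec:examples} illustrates the boundary case $\kappa=1$.

\section{Preliminaries}
\label{sec:prelim}
All check nodes have degree $d_c\ge2$, and the variable node degrees lie between $2$ and some finite maximum. Messages take the values $\pm1$. By symmetry we assume that every transmitted symbol is $+1$.

The channel is binary-input, memoryless and symmetric. Its L-value $L_{ch}$ is the log-likelihood ratio of whatever the decoder observes, and it is assumed to be finite. We let $\sign(0)$ be a fair coin. Given $|L_{ch}|$, the hard decision $\sign(L_{ch})$ is then wrong with probability
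\begin{equation}
\label{equ:pch}
P_{ch}=\frac{1}{1+e^{|L_{ch}|}}\in(0,1/2],
\end{equation}
because the values $|L_{ch}|$ and $-|L_{ch}|$ have odds $e^{|L_{ch}|}:1$. In particular, $\epsilon_{ch}=\E[P_{ch}]$. Nothing else about the channel is needed for the stability theorem.

As usual in density evolution, the messages entering a node are independent of each other and of its channel value. We write $\epsilon$ for the error probability of the variable-to-check messages and $\eta$ for that of the check-to-variable messages. Both lie in $[0,1/2]$.

\section{EXIT Functions of Component Decoders}
\label{sec:exit}

\subsection{Check Node Decoder}
A check node multiplies $d_c-1$ independent messages of mean $1-2\epsilon$. Hence, as in \cite{Gallager},
\begin{equation}
\label{equ:check}
\eta=f_c(\epsilon)=\frac{1-(1-2\epsilon)^{d_c-1}}{2}=(d_c-1)\epsilon+O(\epsilon^2).
\end{equation}

\subsection{Variable Node Decoder}
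\label{sec:var}
Pick a random edge, so that its variable node has degree $d$ with probability $\lambda_d$. Let $S$ be the sum of the $d-1$ messages arriving on the other edges. For $0<\eta<1/2$ the node sends
\begin{equation}
\label{equ:rule}
\sign(L_{ch}+DS),\qquad D=\log\frac{1-\eta}{\eta}.
\end{equation}
If the argument vanishes it sends $\sign(L_{ch})$. (Both symbols are then equally likely, so all symmetric tie rules perform alike.) Let $f_v(\eta)$ be the error probability of this message, with $f_v(0)=0$.

Negating all incoming messages turns a pattern with sum $s$ into one with sum $-s$ and multiplies its probability by $e^{-Ds}$. So, given $|S|$, the vote $\sign(S)$ is wrong with probability
\begin{equation}
\label{equ:pav}
P_{av}=\frac{1}{1+e^{D|S|}}=\frac{\eta^{|S|}}{\eta^{|S|}+(1-\eta)^{|S|}}.
\end{equation}
Now condition on $|L_{ch}|$ and $|S|$. A sum of two numbers has the sign of the one of larger magnitude. Thus \eqref{equ:rule} follows the channel if $P_{ch}\le P_{av}$, and follows the vote otherwise. Therefore
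\begin{equation}
\label{equ:min}
\boxed{f_v(\eta)=\E\left[\min(P_{ch},P_{av})\right]}
\end{equation}
where $P_{ch}$ and $P_{av}$ are independent.

\section{Irregular Codes}
\label{sec:irregular}

\subsection{Stability}
One iteration maps $\epsilon$ to $T(\epsilon)=f_v(f_c(\epsilon))$. As in \cite{LPK}, the \emph{stability condition} is that the first-order coefficient of $T$ at zero is less than one.

\begin{theorem}
\label{th:stability}
In the model of Section~\ref{sec:prelim}, with quantized or unquantized channel values,
\begin{equation}
T(\epsilon)=\kappa\epsilon+o(\epsilon)\qquad\text{as }\epsilon\downarrow0.
\end{equation}
Hence the stability condition holds if and only if \eqref{equ:stability} does.
\end{theorem}
\begin{IEEEproof}
By \eqref{equ:pav}, $P_{av}$ equals $1/2$ if $S=0$, equals $\eta$ if $|S|=1$, and is at most $2\eta^2$ otherwise. So \eqref{equ:min} gives
\begin{align}
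f_v(\eta)={}&\prob{S=0}\epsilon_{ch}\nonumber\\
&+\prob{|S|=1}\E\left[\min(P_{ch},\eta)\right]+O(\eta^2).
\label{equ:three}
\end{align}
Two or more wrong messages have probability $O(\eta^2)$. With at most one, $S=0$ means that $d=3$ and one of the two messages is wrong. With none, $|S|=1$ means that $d=2$. Thus
\begin{equation}
\label{equ:count}
\begin{aligned}
\prob{S=0}&=2\lambda_3\eta+O(\eta^2),\\
\prob{|S|=1}&=\lambda_2+O(\eta).
\end{aligned}
\end{equation}
Since $P_{ch}>0$, bounded convergence gives $\E[\min(P_{ch}/\eta,1)]\to1$. Hence $f_v(\eta)/\eta\to2\epsilon_{ch}\lambda_3+\lambda_2$, and \eqref{equ:check} contributes the factor $d_c-1$.
\end{IEEEproof}

This completes the proof of the stability theorem. If $\kappa<1$, every sufficiently small error probability tends to zero geometrically. If $\kappa>1$, then $T(\epsilon)>\epsilon$ for small $\epsilon>0$. Since $T(\epsilon)>0$ for all $\epsilon>0$, no positive error probability then tends to zero. We add three remarks.

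\subsubsection{The Limit of the Derivative}
In \cite{LPK} the first-order coefficient is written as $\lim_{\epsilon\downarrow0}T'(\epsilon)$. This limit also equals $\kappa$, where we take right derivatives at any corners. To see this, let $q_s(\eta)$ be the value of \eqref{equ:pav} at $|S|=s$, let $\pi_s(\eta)=\prob{|S|=s}$, and put
\[
\phi(q)=\E[\min(P_{ch},q)]=\int_0^q\prob{P_{ch}>t}dt.
\]
Then \eqref{equ:min} is the finite sum $\sum_s\pi_s\phi(q_s)$, in which the $\pi_s$ are polynomials and the $q_s$ are smooth and nondecreasing. So
\[
f_v'=\sum_s\left(\pi_s'\,\phi(q_s)+\pi_s\prob{P_{ch}>q_s}q_s'\right).
\]
As $\eta\downarrow0$, we have $\phi(q_s)\to0$ for $s\neq0$ and $q_s'\to0$ for $s\ne1$. What remains is $\pi_0'(0)\epsilon_{ch}+\pi_1(0)$, which is $2\epsilon_{ch}\lambda_3+\lambda_2$ by \eqref{equ:count}. The chain rule gives the claim.

\subsubsection{Comparison with Majority Voting}
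A majority vote in which the channel decides ties has error probability
\[
m(\eta)=\prob{S<0}+\epsilon_{ch}\prob{S=0}.
\]
By \eqref{equ:min}, $m(\eta)-f_v(\eta)$ is the expectation of $\max(P_{av}-P_{ch},0)$ restricted to the event $S\ne0$. On that event $P_{av}\le\eta$, so
\begin{equation}
\label{equ:majority}
0\le m(\eta)-f_v(\eta)\le\eta\prob{|L_{ch}|>D}.
\end{equation}
For binary messages, this is the estimate behind the substitution used in \cite{TMP}. The bound is zero for small $\eta$ if the quantizer has finitely many levels. For the unquantized Gaussian channel it decays faster than every power of $\eta$. In both cases the expansion of $T$ at zero depends on the channel only through $\epsilon_{ch}$, to all orders.

\subsubsection{Infinite L-Values}
Finiteness was used only to get $P_{ch}>0$. If the channel sometimes reveals the symbol with certainty, as an erasure channel does, the same proof replaces $\lambda_2$ in \eqref{equ:stability} by $\lambda_2\prob{|L_{ch}|<\infty}$. So this assumption, which holds for the Gaussian channel model of \cite{LPK}, cannot be dropped.

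\subsection{Effect of Cycles}
The second design constraint of \cite{LPK} concerns cycles whose variable nodes all have degree two or three. We call such a cycle \emph{weak}.

We recall why weak cycles are harmful \cite[Theorem~3]{LPK}. Suppose that $L_{ch}<0$ at each variable node of the cycle, and that all messages entering its check nodes from other edges are correct in every iteration. The initial messages on the cycle are wrong, and the check nodes pass them on. Each new L-value sent along the cycle is then at most $L_{ch}-D+D<0$, so by induction these messages stay wrong. The final decisions stay wrong as well, since their L-values are at most $L_{ch}-2D+D$.

The next result is \cite[Theorem~4]{LPK}. Necessity is the edge count given there. For sufficiency, which is asserted there without a construction, we adapt the classical edge exchange for connected realizations of degree sequences; see \cite{Hakimi}. Factor graphs have no parallel edges.

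\begin{theorem}
\label{th:cycles}
Consider the degrees of a factor graph with $N$ variable nodes, $M$ check nodes of degree $d_c$, and design rate $R=1-M/N$. Some factor graph with these degrees has no weak cycle if and only if
\begin{equation}
\label{equ:cyclefree}
3\lambda_2+4\lambda_3\le\frac{6}{d_c}\left(1-\frac{1}{(1-R)N}\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}
There are $n_i=\lambda_iMd_c/i$ variable nodes of degree $i$, so \eqref{equ:cyclefree} says that $n_2+2n_3\le M-1$. Let $H$ be the subgraph induced by all check nodes and the variable nodes of degree two or three. It has $M+n_2+n_3$ nodes and $2n_2+3n_3$ edges. Thus \eqref{equ:cyclefree} says that $H$ has fewer edges than nodes, which is necessary for $H$ to be a forest.

Conversely, assume \eqref{equ:cyclefree} and choose the factor graph so that $H$ has as few components as possible. Suppose that an edge $vc$, with $c$ a check node, lies on a cycle of $H$. Having a cycle and fewer edges than nodes, $H$ is disconnected. Pick a check node $c'$ in another component. The nodes $c$ and $c'$ have equal degree, and $v$ is adjacent to $c$ but not to $c'$. So some variable node $v'$ is adjacent to $c'$ but not to $c$.

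Replace $vc$ and $v'c'$ by $vc'$ and $v'c$. This keeps all degrees and creates no parallel edge. In $H$, removing $vc$ disconnects nothing, and $vc'$ attaches $c'$ to the component of $c$. If $v'$ belongs to $H$, removing $v'c'$ may separate it from $c'$, but then $v'c$ attaches its part too. So two components have merged, contradicting minimality.
\end{IEEEproof}

\section{Examples}
\label{sec:examples}
The first-order criterion counts $\kappa=1$ as not stable. The iteration itself may then move either way. Take $d_c=6$, so that $f_c(\epsilon)=5\epsilon-20\epsilon^2+O(\epsilon^3)$, and a Gaussian channel that is unquantized or has finitely many levels. By \eqref{equ:majority} we may use $m$ in place of $f_v$.

For $\lambda_2=1/5$ and $\lambda_6=4/5$ we have $m(\eta)=\eta/5+O(\eta^3)$. Hence
\[
T(\epsilon)=\epsilon-4\epsilon^2+O(\epsilon^3),
\]
and small error probabilities still tend to zero, although not geometrically.

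For $\lambda_3=1$ and $\epsilon_{ch}=1/10$ we have $m(\eta)=\eta/5+4\eta^2/5$. Hence
\[
T(\epsilon)=\epsilon+16\epsilon^2+O(\epsilon^3),
\]
and small error probabilities grow. The ``only if'' of the stability theorem must therefore be read in the first-order sense, here and in \cite{LPK}.

\section{Conclusions}
We wrote the error probability of a variable node as the expected minimum of the error probabilities of the channel and of the vote. For symmetric channels with finite L-values, the stability theorem then reduced to two events. A tied vote leaves the decision to the channel and gives the term $2\epsilon_{ch}\lambda_3$, while a vote cast by a single message gives the term $\lambda_2$. We also showed that edge exchanges remove all weak cycles from a check-regular factor graph whenever the edge count allows it.

\end{document}
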